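# Approximating Directed Disjoint Paths Below the Square-Root Barrier in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *edge-disjoint path* problem we are given a directed graph with $m$ edges and weighted terminal pairs, and we seek a heaviest set of pairs that can be joined by edge-disjoint paths. The classical approximation ratio $O(\sqrt m)$ matches the integrality gap of the flow relaxation, and ratio $m^{1/2-\varepsilon}$ is NP-hard. We study how much time the smaller ratios require.

For every $\rho\ge1$ we give a deterministic $\rho$-approximation that runs in time $\exp(\tilde O(1+m/\rho^2))$. Hence any polylogarithmic factor can be saved on $\sqrt m$ in quasi-polynomial time, and ratio $m^{1/2-\varepsilon}$ takes time $\exp(\tilde O(m^{2\varepsilon}))$. The exponent $2\varepsilon$ is optimal under the Satisfiability Hypothesis of Stearns and Hunt. The same holds for vertex-disjoint paths in terms of the number of vertices. For ratios above a polylogarithmic threshold, the algorithm extends to *unsplittable flow* in which no demand exceeds any capacity.

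We also consider *packing integer programs* with $m$ rows and fixed integral capacity $B$. Under the randomized form of the same hypothesis, no polynomial-time algorithm saves a positive power of $\log m$ on the ratio $m^{1/(B+1)}$.

**Keywords:** approximation algorithms, edge-disjoint paths, packing integer programs, subexponential time.

## 1 Introduction

An instance of the *edge-disjoint path* problem consists of a directed graph with $n$ vertices and $m$ edges, and a set of *requests*. Each request has a source, a different sink and a nonnegative profit. We want to connect a set of requests of maximum total profit by edge-disjoint paths. The *vertex-disjoint path* problem is defined likewise. In *unsplittable flow*, each request also has a demand, which must travel on one path, and edges have capacities. We assume throughout that demands are at most 1 and capacities are at least 1.

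A *$\rho$-approximation* returns a solution worth at least $1/\rho$ times the integral optimum. We write $|I|$ for the input size, and $\tilde O$ hides powers of $\log|I|$.

**Overview of previous work.** Ratio $O(\sqrt m)$ for edge-disjoint paths and $O(\sqrt n)$ for vertex-disjoint paths were obtained by Kleinberg [16], Kolliopoulos and Stein [17], and Baveja and Srinivasan [3]. Kolliopoulos and Stein reduce these problems to a *packing integer program* (PIP) whose columns are the paths of a fractional flow. When all capacities are at least $B$, the reduction gives unsplittable flow the ratio $\tilde O(m^{1/(B+1)})$ known for $(0,1)$-PIPs [19]. They remark that no algorithm was known to route an $\omega(1/\sqrt m)$ fraction of the optimum.

There are two obstacles. The flow relaxation has integrality gap $\Omega(\sqrt m)$ [12]. Moreover, Guruswami et al. [13] proved that ratio $m^{1/2-\varepsilon}$ is NP-hard in directed graphs for each fixed $\varepsilon>0$. Later algorithms do better on dense graphs [8, 22], but they do not improve the worst case as a function of $m$.

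For problems such as independent set, the trade-off between ratio and running time is well understood [2, 6]. For disjoint paths in general directed graphs we know of no earlier bound below the $\sqrt m$ threshold other than enumeration. An optimal solution splits into $O(\rho)$ groups, each a single path or of total length at most $m/\rho$, and all such groups can be tried in time $|I|^{O(m/\rho)}$. Just below the threshold, this already takes time exponential in $\sqrt m$.

**Summary of our contribution.** We show that the right exponent is $m/\rho^2$.

**Theorem 1.1** *For every $1\le\rho\le m$, the weighted edge-disjoint path problem in directed graphs has a deterministic $\rho$-approximation with running time*
$$|I|^{\,O(\log m+(m/\rho^2)\log^4m)}.$$
*The same holds for weighted vertex-disjoint paths with $n$ in place of $m$.*

Thus, for every constant $c$, ratio $\sqrt m/\log^cm$ is achievable in quasi-polynomial time. In particular, that ratio is not NP-hard unless NP has quasi-polynomial algorithms.

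Our lower bounds use the *Satisfiability Hypothesis* (SH) [20]. It states that for no $\eta>0$ can 3-SAT with $s$ variables and clauses be decided in time $\exp(O(s^{1-\eta}))$. *Randomized SH* also excludes bounded-error algorithms. We avoid the stronger Exponential Time Hypothesis, which recent preprints are reported to refute (see [23, Section 6]).

**Theorem 1.2** *Assume SH, and fix $0\le\gamma<1/2$ and $0<\eta<1-2\gamma$. No deterministic $m^\gamma$-approximation for unweighted directed edge-disjoint paths runs in time $\exp(O(m^{1-2\gamma-\eta}))\,|I|^{O(1)}$. The same holds for vertex-disjoint paths with $n$ in place of $m$.*

Theorem 1.2 follows by tracking sizes in the reduction of [13]. The new part of the trade-off is the algorithm.

| ratio | enumeration | Theorem 1.1 | excluded under SH |
|---|---|---|---|
| $\sqrt m/\log^cm$ | $\exp(\tilde O(\sqrt m))$ | quasi-polynomial | — |
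| $m^\gamma$, $0\le\gamma<1/2$ | $\exp(\tilde O(m^{1-\gamma}))$ | $\exp(\tilde O(m^{1-2\gamma}))$ | $\exp(O(m^{1-2\gamma-\eta}))$ |

Table 1: Running times for approximating directed edge-disjoint paths.

### 1.1 Unsplittable flow and packing programs

The algorithm handles general demands, and it becomes faster as the capacities grow.

**Theorem 1.3** *Consider weighted unsplittable flow in a directed graph, with demands at most 1 and capacities at least an integer $B\ge1$. For every integer $2\le r\le m$ there is a deterministic $O(r\log^4m)$-approximation with running time $|I|^{O(\log m+m/r^{B+1})}$.*

We do not know whether directed disjoint paths admit ratio $o(\sqrt m)$ in polynomial time. For explicit packing programs, we can conditionally rule out a polylogarithmic saving in polynomial time. This sharpens the hardness factor $m^{1/(B+1)-\varepsilon}$ of [7] (see [17, Theorem 2.5] for $B=1$), under a stronger assumption.

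**Theorem 1.4** *Assume randomized SH, and fix an integer $B\ge1$ and $c>0$. No polynomial-time algorithm achieves ratio $m^{1/(B+1)}/\log^cm$ for PIPs with $m$ rows, a $(0,1)$ matrix, unit profits and all capacities equal to $B$.*

### 1.2 The method

For set packing on $m$ elements, the exponent $m/\rho^2$ is easy to obtain. A greedy algorithm takes care of the sets of size at most $\rho$. An optimal packing has at most $m/\rho$ larger sets, so a $1/\rho$ share of them can be guessed. With paths, guessing the requests is not enough, because routing even two given requests in a directed graph is NP-hard [11].

We exploit the room left by the discarded paths. We build a hierarchy of well-connected separators and offer every optimal path a random shortcut through each separator that it meets. When only a $1/\rho$ sample of the paths is kept, their shortcuts collide $\tilde O(m/\rho^2)$ times. A path takes a shortcut where one is free and otherwise follows its original route. The new paths may still be long. However, they interact with any chain of the hierarchy only $\tilde O(1+m/\rho^2)$ times, which allows a dynamic program to find an equally good routing.

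Several ingredients are known:

- Directed expander hierarchies were introduced in [4]. Ours is a node-capacitated form of the construction of Hoppenworth, Saranurak and Wang [14].
- Routing through a random intermediate node is due to Valiant and Brebner [21].
- The dynamic program is in the spirit of those for acyclic graphs [11] and bounded directed tree-width [15].
- Short paths are handled by exponential prices, as in [1].

The main new step is the rerouting result, Theorem 3.1.

Section 2 constructs the hierarchy and the dynamic program. Section 3 proves Theorems 1.1 and 1.3, and Section 4 proves the lower bounds. Section 5 lists open questions.

## 2 Routings of small width

### 2.1 Notation and basic facts

Logarithms are binary. We treat all three routing problems in one model.

A *network* is a directed graph $H$ on $N\ge2$ nodes with node capacities $u(v)\ge B$, where $B$ is a positive integer. Each request $i\in\mathcal T$ has a demand $d_i\in[\delta,1]$, where $\delta>0$, and a profit $c_i\ge0$. It also has terminals $s_i,t_i$ outside $H$, with some arcs from $s_i$ to $H$ and some arcs from $H$ to $t_i$.

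A *routing* of $J\subseteq\mathcal T$ gives each $i\in J$ a walk in $H$ from an out-neighbor of $s_i$ to an in-neighbor of $t_i$. It is *feasible* if, for each node $v$, the requests whose walks contain $v$ have total demand at most $u(v)$. A request is counted once even if its walk repeats $v$. This is harmless, since walks can be shortened to paths.

The problem is trivial if $B\ge|\mathcal T|$. Otherwise we may assume $u(v)\le|\mathcal T|$ for all $v$. Put $\pi(v)=\lceil u(v)\rceil\le2u(v)$.

We use the flow-cut theorem for directed product demands.

**Theorem 2.1** [18, Section 2] *Consider a directed graph on $N'$ nodes with arc capacities and nonnegative node weights $w$ of total $\Pi>0$. In deterministic polynomial time one can find one of the following:*

- *a multicommodity flow of congestion $O(\log N')$ that sends $w(a)w(b)/\Pi$ from $a$ to $b$ for each ordered pair of distinct nodes;*
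- *a node set $X$ whose outgoing arcs have total capacity less than $w(X)(\Pi-w(X))/\Pi$.*

We also use the Chernoff bound in the following form. If $Y$ is a sum of independent variables in $[0,1]$ and $E[Y]\le\mu\le u$, then
$$\Pr[Y\ge u]\le(e\mu/u)^u. \tag{1}$$

### 2.2 Clusters and links

**Lemma 2.1** *There is a number $\kappa=O(\log N)$, $\kappa\ge1$, with the following property. If $H[Z]$ is strongly connected, one can find in polynomial time a nonempty $S\subseteq Z$ and, for all $a,b\in S$, a random $a$–$b$ path $P_{ab}$ in $H[Z]$ with explicit support of polynomial size, such that:*

*(i) every strong component of $H[Z\setminus S]$ has at most $|Z|/2$ nodes;*

*(ii) for every $x\in Z$,*
$$\sum_{a,b\in S}\frac{\pi(a)\pi(b)}{\pi(S)}\Pr[x\in P_{ab}]\le\kappa\,\pi(x).$$

*Here $P_{aa}$ is the one-node path.*

**Proof.** Start with $S=Z$. We maintain (i), which also keeps $S$ nonempty.

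Replace each $v\in Z$ by an arc $v^-v^+$ of capacity $\pi(v)$, and each arc $vw$ of $H[Z]$ by an arc $v^+w^-$ of capacity $\pi(S)$. Give weight $\pi(v)$ to $v^-$ for $v\in S$, and weight zero to all other nodes. Apply Theorem 2.1.

If we obtain a flow, its path decomposition defines the $P_{ab}$. The paths ending at $x$ contribute at most $\pi(x)$ to the sum in (ii). All other paths containing $x$ use the arc $x^-x^+$. Hence (ii) holds and we stop.

If we obtain a set $X$, partition $Z$ into
$$L=\{v:v^-,v^+\in X\},\quad C=\{v:v^-\in X,\ v^+\notin X\},\quad R=\{v:v^-\notin X\}.$$
The cut has capacity less than $\pi(S)$, so $H$ has no arc from $L$ to $R$. Furthermore,
$$\pi(C)<\min\{\pi(S\cap(L\cup C)),\ \pi(S\cap R)\}.$$

If $|L|\le|Z|/2$, let $S'=(S\cap R)\cup C$. Every strong component of $H[Z\setminus S']$ lies in $L$ or in $R\setminus S$, so (i) is preserved. Otherwise $|R|\le|Z|/2$, and $S'=(S\cap L)\cup C$ preserves (i) for the symmetric reason.

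In both cases $\pi(S')<\pi(S)$, and we repeat with $S'$. There are at most $\pi(Z)\le N|\mathcal T|$ iterations. ∎

We now define an ordered forest of *clusters*. Its roots are the strong components of $H$, in topological order. For a cluster $Z$, let $S_Z$ be the set given by Lemma 2.1. The children of $Z$ are the strong components of $H[Z\setminus S_Z]$, again in topological order.

A cluster counts as its own ancestor, and the set of ancestors of a cluster is called a *chain*. A chain has at most $h=\lfloor\log N\rfloor+1$ members. Each node $v$ lies in $S_Z$ for exactly one cluster $Z$, its *home*. The clusters containing $v$ are the ancestors of its home.

Number the clusters $Z_1,Z_2,\ldots$ in preorder. The descendants of a cluster then form an interval that starts at that cluster.

**Lemma 2.2** *For every arc $vw$ of $H$, the home of $w$ either comes after the home of $v$ or is an ancestor of it.*

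**Proof.** Otherwise the two homes are incomparable and that of $w$ comes first. Then $w$ and $v$ lie in distinct siblings, or distinct roots, and the arc $vw$ violates their topological order. ∎

A *link* of $Z$ is a walk formed by a path in the support of $P_{az}$ followed by a path in the support of $P_{zb}$, for some $a,z,b\in S_Z$. It lies inside $Z$. Taking $a=z=b$ gives the *trivial link* at $a$. There are polynomially many links.

In a *linked routing*, each walk is given as a sequence of links, with an arc from the last node of each link to the first node of the next. The *width* of a linked routing of $J$ is
$$|J|+\max_{\text{chains }\mathcal C}\ (\text{number of occurrences of links of clusters in }\mathcal C).$$
A routing of small width may use many links in total.

### 2.3 The search algorithm

The algorithm in Figure 1 visits the clusters in order and inserts their links into partly built walks. A *gap* $(i,a,b)$ records that the walk of request $i$ still has to be completed between $a$ and $b$.

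> **Algorithm SWEEP**$(J,K)$
>
> **Step 1.** A *configuration* consists of a cluster index $q$, a multiset $\mathcal G$ of at most $K+1$ gaps, and a set $\mathcal M$ of at most $K$ pairs (request, link). Initially $q=1$, $\mathcal G=\{(i,s_i,t_i):i\in J\}$ and $\mathcal M=\emptyset$.
>
> **Step 2.** Allow the following moves between configurations.
>
> - *Insert.* Choose a gap $(i,a,b)$ and a link $L$ of $Z_q$, running from $a'$ to $b'$. Replace the gap by $(i,a,a')$ and $(i,b',b)$, and add $(i,L)$ to $\mathcal M$. This is allowed only if afterwards, for every node $x$, the requests with a link in $\mathcal M$ containing $x$ have total demand at most $u(x)$.
> - *Close.* Delete a gap $(i,a,b)$ for which $ab$ is an arc.
> - *Advance.* Increase $q$ by one, and keep in $\mathcal M$ only the links of ancestors of the new $Z_q$.
>
> **Step 3.** Search for a sequence of moves that reaches $\mathcal G=\emptyset$. If there is one, output the walks it builds.

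Figure 1: Algorithm SWEEP.

**Theorem 2.2** *Given $K\ge1$, one can find in time $|I|^{O(K)}$ a feasible routing whose profit is at least that of every feasible linked routing of width at most $K$.*

**Proof.** Run SWEEP for all $J$ with $|J|\le K$ and keep the best output. There are $|I|^{O(K)}$ sets and configurations, which gives the running time.

We first show that every output is feasible. A successful sequence of moves builds a walk for each $i\in J$. Fix a node $x$, and consider the last insertion of a link containing $x$, made at cluster $Z_q$. Any earlier link containing $x$ belongs to a cluster $Y$ that contains $x$ and does not come after $Z_q$. So $Y$ is an ancestor of $Z_q$, and hence of every cluster between the two. That link was therefore never dropped from $\mathcal M$. The test made at the last insertion thus covers all requests that use $x$.

Now suppose $J$ has a feasible linked routing of width at most $K$. Insert its links cluster by cluster, each in its proper place, and close a gap as soon as no link is missing from it. All capacity tests succeed. Also $|\mathcal M|\le K$, because $\mathcal M$ only holds links from one chain.

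It remains to count the gaps. Suppose the current cluster is $Z_q$, and consider a gap from which some link is missing. It ends at a terminal $t_i$ or at an inserted link. In the second case, let $Y$ be the cluster of that link and $X$ the cluster of the missing link just before it. Then $Y$ is no later than $Z_q$, and $X$ is no earlier. By Lemma 2.2, $Y$ is an ancestor of $X$. Since its descendants form an interval, $Y$ is also an ancestor of $Z_q$.

Distinct gaps end at distinct terminals or link occurrences, so there are at most $K$ such gaps. An insertion raises the number of gaps by one before we close the completed ones. Hence $|\mathcal G|\le K+1$ throughout, and the search succeeds. ∎

## 3 Approximating disjoint-path problems

Fix an integer $2\le r\le N$, let $u_{\max}$ be the largest capacity, and define
$$\Gamma=4h\kappa,\qquad W=\lceil2\log(8\Gamma N)\rceil,\qquad\omega=\frac{\min\{W,u_{\max}\}}{\delta},\qquad\Lambda=\Gamma\omega.$$
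Thus $\Gamma=O(\log^2N)$, $W=O(\log N)$ and $\omega\ge1$.

A node $v$ is *thin* if $u(v)<W$, and *thick* otherwise. A thin node has $u(v)\le\delta\omega$, so at most $\omega$ requests use it in a feasible routing. A path is *short* if it has at most $r^B$ thin nodes, and *long* otherwise.

### 3.1 Long paths

The following theorem is the core of the paper.

**Theorem 3.1** *Let $(Q_i)_{i\in O}$ be a feasible routing by long paths. Then $O$ can be partitioned into at most $8\Lambda r$ groups, each of which has a feasible linked routing of width at most*
$$K=h+1+\lceil N/r^{B+1}\rceil.$$

**Proof.** Let $\chi=\lceil3\Lambda r\rceil$. For each $i\in O$, independently of the other requests, make the following random choices.

- For every cluster $Z$, choose a *hub* $z_{i,Z}\in S_Z$ with probability proportional to $\pi$.
- For every $v\in Q_i$, with home $Z$ and $z=z_{i,Z}$, draw a path $P^+_{i,v}$ distributed as $P_{vz}$ and a path $P^-_{i,v}$ distributed as $P_{zv}$.
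- Independently of these choices, give $i$ one of $\chi$ colors uniformly at random.

Let $X_i(x)$ be the number of the paths $P^\pm_{i,v}$ that contain $x$. The *footprint* of $i$ is $F_i=\{x:X_i(x)\ge1\}$. It contains every node of $Q_i$.

*Expected load.* The requests with $v\in Q_i$ have total demand at most $\pi(v)$. By Lemma 2.1(ii), every node $x$ therefore satisfies
$$\sum_id_iE[X_i(x)]\le\sum_{Z\ni x}\ \sum_{v,z\in S_Z}\frac{\pi(v)\pi(z)}{\pi(S_Z)}\big(\Pr[x\in P_{vz}]+\Pr[x\in P_{zv}]\big)\le2h\kappa\,\pi(x)\le\Gamma u(x). \tag{2}$$
If $x$ is thin, dividing by $\delta$ gives
$$\sum_iE[X_i(x)]\le\Lambda. \tag{3}$$

*Thick nodes.* Fix a color and a thick node $x$. Let $Y$ be the total demand of the requests of that color whose footprints contain $x$. It is a sum of independent variables in $[0,1]$, and (2) gives $E[Y]\le\Gamma u(x)/\chi$. Since $\chi\ge6\Gamma$, we have $e\Gamma/\chi\le1/2$. By (1),
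$$\Pr[Y>u(x)]\le(e\Gamma/\chi)^W\le(e\Gamma/\chi)\,2^{1-W}.$$
Summed over all colors and nodes, this is at most $2e\Gamma N2^{-W}<1/3$.

*Thin nodes.* Call a thin node $x$ *crowded for $i$* if it lies in the footprints of at least $B$ other requests with the color of $i$. Condition on all the choices for $i$. A union bound over sets of $B$ other requests, together with (3), shows that $x$ is crowded for $i$ with probability at most
$$\Big(\sum_{j\ne i}\frac{\Pr[x\in F_j]}{\chi}\Big)^B\le(\Lambda/\chi)^B\le\frac1{3r^B}.$$

Call $v\in Q_i$ *bad* if $P^+_{i,v}$ or $P^-_{i,v}$ contains a node crowded for $i$, and *good* otherwise. Let $b_i$ be the number of bad nodes of $Q_i$. Then $b_i$ is at most the sum of $X_i(x)$ over the nodes $x$ crowded for $i$. Using (3) again,
$$E\Big[\sum_ib_i\Big]\le\frac{N\Lambda}{3r^B}.$$

By Markov's inequality and the estimate for thick nodes, some outcome has both of the following properties. We fix such an outcome.

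(a) Within each color, the footprints respect the capacities of the thick nodes.

(b) $\sum_ib_i\le N\Lambda/r^B$.

*Rerouting.* Scan $Q_i$ from its first node. Let $v$ be the current node and $Z$ its home.

- If $v$ is bad, output the trivial link at $v$ and move to the next node of $Q_i$.
- If $v$ is good, let $w$ be the last good node of $Q_i$ in $S_Z$, possibly $v$ itself. Output the *shortcut* $P^+_{i,v}P^-_{i,w}$ and move to the node following $w$ on $Q_i$.

Both halves of a shortcut use the hub $z_{i,Z}$, so a shortcut is a link of $Z$. Consecutive links are joined by arcs of $Q_i$. The resulting walk has the same ends as $Q_i$ and lies in $F_i$.

After a shortcut in $Z$, no good node of $S_Z$ remains to be scanned. Each cluster therefore supplies at most one shortcut, and the walk has at most $h+b_i$ links in any chain.

We claim that the new walks of one color form a feasible routing. Thick nodes are covered by (a), so let $x$ be thin. Suppose a shortcut of some request $i$ of this color contains $x$. Both of its ends are good, so $x$ is not crowded for $i$. At most $B$ requests of this color then use $x$, and their demand is at most $B\le u(x)$. If no such shortcut contains $x$, every request $i$ of this color that uses $x$ has $x\in Q_i$. The capacity is then respected because the original routing was feasible.

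*Grouping.* Give request $i$ the size $\sigma_i=1+h+b_i$. Requests of one color with total size at most $K$ have a feasible linked routing of width at most $K$.

A single request always has such a routing, whatever its size. To see this, run the scan with all nodes declared good. The result has width at most $h+1$, and one request alone violates no capacity.

Since the paths are long, $|O|\le N\omega/r^B$. With $h+1\le\Gamma$ and (b), this gives $\sum_i\sigma_i\le2N\Lambda/r^B$.

Make each request of size greater than $K$ a group by itself. Within each color, pack the remaining requests in order, starting a new group whenever the total size would exceed $K$. Two consecutive groups of a color have total size greater than $K$. The number of groups is thus at most
$$\chi+\frac2K\sum_i\sigma_i\le4\Lambda r+4\Lambda r.\qquad∎$$

The random choices occur only in this existence proof. The algorithm never makes them.

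### 3.2 Short paths

**Lemma 3.1** *One can find in polynomial time a feasible routing whose profit is at least $1/(4\omega r)$ times that of every feasible routing by short paths.*

**Proof.** Let $k(v)$ be the number of paths accepted so far through $v$. Define the *price*
$$y(v)=\begin{cases}0&v\text{ thin},\ k(v)=0,\\ r^{k(v)-B}&v\text{ thin},\ k(v)\ge1,\\ \big((1+W/u(v))^{k(v)}-1\big)/N&v\text{ thick}.\end{cases}$$
Consider the requests in nonincreasing order of profit. Accept a request if it has a short path of total price less than 1, and route it on that path. A cheapest short path is found by dynamic programming on the number of thin nodes.

We check feasibility first. A thin node of price less than 1 has $k(v)\le B-1$. For a thick node, use $1+x\ge2^x$ on $[0,1]$. Price less than 1 then implies $2^{k(v)W/u(v)}<N+1\le2^{W/2}$, so $k(v)<u(v)/2$. In both cases there is room for another demand.

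Let $\Phi=\sum_vu(v)y(v)$, which is initially zero. Suppose a path is accepted. The new price of a thin node on it is at most $ry(v)+r^{1-B}$. These new prices sum to at most $2r$, so the thin nodes add at most $2r\delta\omega$ to $\Phi$. A thick node adds $W(y(v)+1/N)$, for a total of at most $2W$. If any thick node exists, then $W=\delta\omega$. Each acceptance therefore increases $\Phi$ by at most $3r\delta\omega$.

Fix a feasible routing of a set $O$ by short paths. Take any prefix of the order, and suppose $A$ requests were accepted in it. Prices never decrease. So at the end of the prefix, every rejected request of $O$ in it has price at least 1 on its path in the fixed routing. Weighted by demands, these path prices sum to at most $\Phi$. There are thus at most $\Phi/\delta\le3r\omega A$ such requests.

Every prefix therefore contains at most $(3r\omega+1)A\le4r\omega A$ members of $O$. Since profits are nonincreasing, summation by parts proves the lemma. ∎

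### 3.3 The approximation algorithm

> **Algorithm TRADE_OFF**$(H,\mathcal T,r)$
>
> **Step 1.** Compute the routing of Lemma 3.1.
>
> **Step 2.** Construct the clusters and their links by Lemma 2.1.
>
> **Step 3.** Compute the routing of Theorem 2.2 with $K=h+1+\lceil N/r^{B+1}\rceil$.
>
> **Step 4.** Output the more profitable routing, with its walks shortened to paths.

Figure 2: Algorithm TRADE_OFF.

**Theorem 3.2** *Algorithm* TRADE_OFF *is a deterministic $9\Lambda r$-approximation with running time $|I|^{O(\log N+N/r^{B+1})}$.*

**Proof.** Split an optimal routing into its short and its long paths. By Lemma 3.1, the short ones earn at most $4\omega r\le\Lambda r$ times the profit found in Step 1. By Theorems 3.1 and 2.2, the long ones earn at most $8\Lambda r$ times the profit found in Step 3. That step also dominates the running time. ∎

**Proof of Theorem 1.1.** For vertex-disjoint paths, let $H$ be the input graph, and attach $s_i$ and $t_i$ to the source and sink of request $i$.

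For edge-disjoint paths, let $H$ be the line digraph. Its nodes are the input edges, and it has an arc from $e$ to $f$ when the head of $e$ is the tail of $f$. Join $s_i$ to the edges leaving the source of request $i$, and join the edges entering its sink to $t_i$.

Thus $N=n$ or $N=m$. All demands and capacities are 1, so $B=\omega=1$ and $\Lambda=O(\log^2N)$.

If $\rho\ge18\Lambda$, apply Theorem 3.2 with $r=\lfloor\rho/(9\Lambda)\rfloor\ge\rho/(18\Lambda)$. If $\rho<18\Lambda$, the claimed running time allows $|I|^{O(N)}$ steps. We can then solve the problem exactly, by trying every assignment of each node to one request or to none. ∎

**Proof of Theorem 1.3.** For a suitable constant $\beta$, the requests with demand at most $\delta=1/(\beta\log m)$ admit a deterministic polynomial-time constant-factor approximation [17, Theorem 3.1]. For the other requests, apply Theorem 3.2 to the line digraph, whose nodes inherit the edge capacities. Here $\omega\le W/\delta=O(\log^2m)$, so $\Lambda=O(\log^4m)$. Output the better of the two solutions. ∎

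## 4 Lower bounds

### 4.1 Disjoint paths

**Proof of Theorem 1.2.** We follow [13]. Let $\varphi$ be a 3-CNF formula of size $s$. The reduction of Fortune, Hopcroft and Wyllie [11] uses one gadget of constant size per literal occurrence. It yields a digraph $D$ of size $O(s)$ that has vertex-disjoint $a_1$–$b_1$ and $a_2$–$b_2$ paths if and only if $\varphi$ is satisfiable.

Take $F$ horizontal tracks directed from left to right, and a sequence of $\binom F2$ exchanges of adjacent tracks that reverses their order. Replace each exchange by a copy of $D$. Its upper and lower entrances are $a_1$ and $a_2$, and its lower and upper exits are $b_1$ and $b_2$. Request $i$ runs from the left end of track $i$ to the right end of track $F+1-i$. For the edge version, also split every vertex into an edge. The graph has at most $c_0F^2s$ vertices and edges, for a constant $c_0$.

If $\varphi$ is satisfiable, all $F$ requests can be routed. If it is not, two disjoint paths can never exchange their vertical order, so at most one request can be routed.

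Choose $F=\lfloor(c_0s)^{\gamma/(1-2\gamma)}\rfloor+1$. Then $F>(c_0F^2s)^\gamma$, so the approximation distinguishes the two cases. The graph has size $O(s^{1/(1-2\gamma)})$. We would therefore decide $\varphi$ in time $\exp(O(s^{1-\eta/(1-2\gamma)}))$, contrary to SH. ∎

### 4.2 Packing integer programs

We start from random lists of clauses, as in hardness proofs for clique (see [5]). The additional idea is to test the consistency of two large groups of sets with a single affine plane. This keeps the number of elements within a constant factor of the square of the intended optimum.

**Proof of Theorem 1.4.** Dinur's PCP theorem [10] transforms a 3-CNF formula of size $s$, in polynomial time, into one with $\nu$ variables, where $s\le\nu\le s\log^{O(1)}s$. In the *yes* case the new formula is satisfiable. In the *no* case every assignment violates at least an $\varepsilon_0$ fraction of its clauses, for an absolute constant $\varepsilon_0>0$. Set
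$$C=\lceil2/\varepsilon_0\rceil,\quad D=6C+1,\quad\eta=\min\{1/3,\,c/(3D)\},$$
$$R=\lceil\nu^\eta\rceil,\quad\ell=\lceil\nu/R\rceil,\quad g=2^\ell,\quad q=g^{3C},\quad F=g^D.$$

Draw lists $T_1,\ldots,T_g$, each of $C\ell$ independent uniformly random clauses. The variables of one list have at most $q$ assignments. In the no case, the probability that some assignment satisfies $R$ of the lists is at most
$$2^\nu g^Re^{-\varepsilon_0C\ell R}\le(2/e)^{2\ell R}=o(1).$$
We assume that this does not happen.

*A set system.* Call each $x\in[g]^D$ an *address*, and create one element per address. For each level $k\in[D]$, prefix $p\in[g]^{k-1}$ and pair $\{a,b\}\subseteq[g]$ with $a\ne b$, create a separate affine plane. Its order is a prime between $\max\{2g^{D-k},q\}$ and twice that number. Since $q^2=g^{D-1}$, the total number of elements is at most
$$F+\sum_{k=1}^D\frac{g^{k+1}}2\big(16g^{2(D-k)}+4q^2\big)\le F+16F^2+4F^2\le21F^2.$$

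There is one set for each tuple $(x,\alpha_1,\ldots,\alpha_D)$, where $\alpha_k$ is a satisfying assignment to the variables of $T_{x_k}$. The set contains the element $x$. For each $k$ and each $b\ne x_k$, it also contains a non-vertical line in the plane indexed by $(x_1,\ldots,x_{k-1})$ and $\{x_k,b\}$. This line is given by two injective encodings, fixed for each plane:

- its slope encodes the restriction of $\alpha_k$ to the variables shared by $T_{x_k}$ and $T_b$;
- its intercept encodes $(x_k,\ldots,x_D)$.

In the yes case, a satisfying assignment gives one set per address. In each plane, the lines of these sets have equal slopes and distinct intercepts. So there are $F$ pairwise disjoint sets.

In the no case, take any family of pairwise disjoint sets. Their addresses are distinct. Suppose some prefix of length $k-1$ is continued in $R$ different ways among these addresses, and choose one set for each continuation. Any two chosen sets have lines in a common plane. These lines are disjoint, so their slopes agree. The assignments $\alpha_k$ are thus pairwise consistent, and together they satisfy $R$ lists, a contradiction. The family therefore has at most $R^D$ members.

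*The program.* Create a column of profit 1 for each set. Create a row of capacity $B$ for each pair $(e,Y)$, where $e$ is an element and $Y$ is a set of $B-1$ addresses. A column has entry 1 in this row if its set contains $e$ or its address lies in $Y$. After adding zero rows, we have exactly $m=21F^{B+1}$ rows.

In the yes case, the $F$ disjoint sets form a feasible solution.

In the no case, a feasible solution uses each address at most $B$ times. Keep one column for each address used. If at least $B+1$ columns remain, their sets are pairwise disjoint. Indeed, two sets sharing an element $e$, together with $B-1$ further columns, would overload a row $(e,Y)$. The optimum is therefore at most $B\max\{B,R^D\}=O(\nu^{c/3})$.

We have $m^{1/(B+1)}\le5F$, and $\log m\ge\ell\ge\sqrt\nu$ for large $\nu$. In the yes case, the supposed approximation thus returns a solution of value at least $\nu^{c/2}/5$. This distinguishes the two cases.

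The program has size $2^{O(\ell)}$ and can be built in that time. We would therefore decide 3-SAT with bounded error in time $\exp(O(\nu^{1-\eta}))\le\exp(O(s^{1-\eta/2}))$, contrary to randomized SH. ∎

## 5 Concluding remarks

Under SH, approximating directed disjoint paths within $m^\gamma$ has time exponent exactly $1-2\gamma$, for every fixed $0\le\gamma<1/2$. Three questions remain open.

The first is whether ratio $o(\sqrt m)$ is possible in polynomial time. Our running time is quasi-polynomial, and Theorem 1.4 does not apply to paths.

The second concerns capacities $B\ge2$. We do not claim that Theorem 1.3 is optimal there. The hardness factor $m^{\Omega(1/B)}$ of [9] leaves room for better exponents.

The third is suggested by the greedy bound of Kolliopoulos and Stein [17], which depends only on the number of edges used by an optimal solution. It would be interesting to replace $m$ by this number in the term $m/\rho^2$. With our method, that would require shortcuts that are short as well as lightly congested.
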